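# Squeezing and Wigner negativity in the steady state of a cavity containing a saturated Kerr medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady state of a laser driven cavity containing an ideal Kerr medium has less than 3 dB of intracavity squeezing and a non-negative Wigner function. This paper asks which of these properties survives when the medium saturates. The squeezing limit survives. For one mode with linear loss to vacuum and any time-independent Hamiltonian, in every steady state with finite fourth moments, the harmonic mean of the principal quadrature variances is at least the vacuum variance. This bound is sharp, and only Gaussian states attain it. Wigner positivity does not survive. Among media whose refractive index is monotone in the photon number, only the ideal Kerr law, including the linear medium, gives a Wigner non-negative steady state for all drives and loss rates. If saturation is already present at the three photon level, however slightly, a suitable drive and sufficiently small loss bring the Wigner function at the origin arbitrarily close to $-6/(13\pi)$.

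## I. Introduction

An optical cavity containing a Kerr medium is a standard proposal for generating squeezed light. The paper [1] analyzes its stability using a quantum Popov criterion. The quartic Kerr Hamiltonian satisfies no finite sector bound, so [1] replaces it by an unknown saturated Hamiltonian with the same leading term. It then seeks upper bounds on the second moments that hold for every such medium. Here we ask what this replacement does to the light that the cavity can hold.

The ideal Kerr cavity is exactly solvable [2], [3]. Its steady state is one output of a balanced beam splitter whose inputs are a pure state and the vacuum [4], [5]. Hence every quadrature variance exceeds half the vacuum value, and the Wigner function is non-negative. Since the solution depends on the exact quartic form of the Hamiltonian, neither conclusion is evident for a saturated medium.

The 3 dB limit is also known for the linearized parametric oscillator [6], for driven nonlinear resonators in the Gaussian approximation [7], and for stabilizable Gaussian states [8]; see also [9]. We prove it for arbitrary Hamiltonians, assuming only that the steady state has finite fourth moments. We also obtain a variance bound for arbitrary observables of multimode systems with linear coupling operators.

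These proofs start from the fact, used in [8], [10], that no Hamiltonian can offset a change in the spectrum of the state. Related links between entropy production and Fisher information appear in [11], [12]. The form of our single mode bound is suggested by the monotonicity of the relative entropy of non-Gaussianity [13], although the proof is direct.

Wigner positivity behaves in the opposite way. We prove a converse to the result of [3], [5]: among media with a monotone refractive index, positivity at all operating points characterizes the ideal Kerr law. The proof uses a multiphoton resonance followed by a decay cascade, a mechanism familiar from the Jaynes–Cummings model [14]. It is known that the resonances of an ideal Kerr oscillator occur simultaneously [15], and that higher order nonlinearities separate them [16]. To our knowledge, the resulting characterization is new, as is the squeezing limit for arbitrary Hamiltonians.

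Section II defines the class of systems and proves the variance bounds. Section III treats the driven cavity and its Wigner function. Section IV gives conclusions.

## II. Steady States of Uncertain Nonlinear Quantum Systems

Let $a$ be a vector of finitely many annihilation operators, let $a^\#$ be the vector of their adjoints, and let $\hat n=\sum_j a_j^*a_j$. As in [1], the system is given by parameters $(S,L,H)$ with $S=I$, vacuum inputs, and
$$
L=N_1a+N_2a^\# . \tag{1}
$$
The Hamiltonian $H$ may be any time-independent self-adjoint operator. No sector or smoothness condition is imposed. We write
$$
\nu=\sum_\ell[L_\ell,L_\ell^*]=\operatorname{Tr}(N_1N_1^\dagger-N_2N_2^\dagger),
$$
which equals $-\operatorname{Tr}F$ for the drift matrix $F$ of [1].

If a density operator $\rho$ has finite fourth moments, meaning $\operatorname{Tr}(\rho\hat n^2)<\infty$, then
$$
\mathcal D(\rho)=\sum_\ell\Big(L_\ell\rho L_\ell^*-\tfrac12L_\ell^*L_\ell\rho-\tfrac12\rho L_\ell^*L_\ell\Big)
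$$
is trace class. Inner products below are linear in the second argument.

**Definition 1.** A *steady state* is a density operator $\rho$ with finite fourth moments such that
$$
i\langle H\phi,\rho\psi\rangle-i\langle\phi,\rho H\psi\rangle=\langle\phi,\mathcal D(\rho)\psi\rangle \tag{2}
$$
for all $\phi,\psi$ in the domain of $H$, or equivalently in a core of $H$.

Expectations and variances refer to $\rho$. Expectations of products are understood as quadratic forms.

**Theorem 1.** *Let $L$ be of the form (1), and let $\rho$ be a steady state for some Hamiltonian. Then every self-adjoint $Y$ with $\langle Y^2\rangle<\infty$ satisfies*
$$
\sum_\ell\big|\langle[L_\ell,Y]\rangle\big|^2\le 2\nu\operatorname{Var}(Y). \tag{3}
$$

For a single mode, let $\Gamma$ be the symmetrized covariance matrix of $X_1=a+a^*$ and $X_2=i(a^*-a)$. The vacuum has $\Gamma=I$. The uncertainty principle says that the geometric mean of the eigenvalues of $\Gamma$ is at least one. In a steady state, the same is true of their harmonic mean.

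**Theorem 2.** *Consider a single mode with $L=\sqrt\kappa\,a$, $\kappa>0$, and any Hamiltonian. Every steady state satisfies*
$$
\operatorname{Tr}\Gamma^{-1}\le2. \tag{4}
$$
*In particular, every quadrature variance exceeds $1/2$. Equality in (4) implies that the state is Gaussian. Every $\Gamma>0$ with $\operatorname{Tr}\Gamma^{-1}=2$ is attained with a quadratic Hamiltonian.*

The proofs use two lemmas. Choose an orthonormal eigenbasis $\{e_j\}$ of $\rho$, with eigenvalues $p_j\ge0$. Define $A_{jk}$ as $\langle e_j,Ae_k\rangle$ if $p_k>0$, and as $\langle A^*e_j,e_k\rangle$ if $p_j>0$. Pairs with $p_j=p_k=0$ are omitted from all sums. Put $R_{jk}=\sum_\ell|(L_\ell)_{jk}|^2$.

**Lemma 1.** *In a steady state, $R_{jk}=0$ whenever $p_j=0<p_k$. Furthermore,*
$$
\sum_{j,k}R_{jk}(p_j-p_k)=\nu,\qquad
\sum_{p_j,p_k>0}R_{jk}\,p_k\ln\frac{p_j}{p_k}=0, \tag{5}
$$
*and both sums converge absolutely.*

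*Proof:* We have $\sum R_{jk}p_j=\sum_\ell\langle L_\ell L_\ell^*\rangle$ and $\sum R_{jk}p_k=\sum_\ell\langle L_\ell^*L_\ell\rangle$. Both are finite, which gives the first identity.

By (2),
$$
\rho_t:=e^{iHt}\rho e^{-iHt}=\rho+\int_0^te^{iHs}\mathcal D(\rho)e^{-iHs}\,ds,
$$
so $\rho_t$ is differentiable in trace norm. Since $\operatorname{Tr}\rho_t^{q+1}$ is constant, $\operatorname{Tr}(\rho^q\mathcal D(\rho))=0$ for all integers $q\ge0$. These are the conditions used in [8], [10].

A finite signed measure on $[0,1]$ with vanishing moments is zero. Hence, for every bounded Borel function $\varphi$,
$$
0=\operatorname{Tr}\big(\varphi(\rho)\mathcal D(\rho)\big)=\sum_{j,k}R_{jk}p_k\big(\varphi(p_j)-\varphi(p_k)\big).
$$
Taking $\varphi$ to be the indicator of $\{0\}$ proves the first assertion.

Now take $\varphi(p)=\max(\ln p,-M)$ and let $M\to\infty$. The positive and negative parts of the sum are equal, and each increases termwise with $M$. The positive part is at most $\sum R_{jk}p_j$, because $p_k\ln(p_j/p_k)\le p_j$. Monotone convergence gives the second identity. $\Box$

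For $p,q>0$, let $d(p,q)=p\ln(p/q)-p+q\ge0$. Set $d(0,q)=q$ and $d(p,0)=\infty$.

**Lemma 2.** *For distinct $p,q\ge0$,*
$$
(p-q)^2\Big(\frac1{d(p,q)}+\frac1{d(q,p)}\Big)\le2(p+q).
$$

*Proof:* The case $pq=0$ is immediate. Otherwise, by homogeneity and symmetry, take $p=e^t$ and $q=e^{-t}$ with $t>0$. Put $c=\cosh t$ and $\lambda=(\sinh t)/t$. Then $d(p,q)=2t(p-\lambda)$ and $d(q,p)=2t(\lambda-q)$. The claim becomes
$$
\lambda(c^2-1)\le c(2c\lambda-1-\lambda^2),
$$
that is, $(c-\lambda)(c\lambda-1)\ge0$. This holds since $1\le\lambda\le c$. $\Box$

*Proof of Theorem 1.* We may assume $\langle Y\rangle=0$. Lemma 1 gives $\sum R_{jk}d(p_k,p_j)=\nu$, with the convention $0\cdot\infty=0$. Also,
$$
\langle[L_\ell,Y]\rangle=\sum_{j,k}(p_j-p_k)(L_\ell)_{jk}Y_{kj}.
$$
Applying the Cauchy–Schwarz inequality and summing over $\ell$, we obtain
$$
\sum_\ell|\langle[L_\ell,Y]\rangle|^2\le\nu\sum_{p_j\ne p_k}|Y_{jk}|^2\frac{(p_j-p_k)^2}{d(p_k,p_j)}.
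$$
Since $|Y_{jk}|=|Y_{kj}|$, Lemma 2 bounds the last sum by $\sum|Y_{jk}|^2(p_j+p_k)=2\langle Y^2\rangle$. $\Box$

*Proof of Theorem 2.* Multiplying $a$ by a phase and subtracting a constant leaves the sums in (5) unchanged. We may therefore assume $\langle a\rangle=0$ and $\Gamma=\operatorname{diag}(v_1,v_2)$. If $v_1=v_2$, then (4) is the uncertainty principle, and equality forces a coherent state. Suppose that $v_1\neq v_2$.

For each pair $(j,k)$, write
$$
x=(X_1)_{jk},\quad y=i(X_2)_{jk},\quad u=\operatorname{Re}(x\bar y),\quad w=\frac{p_j+p_k}2,\quad T=\frac{p_j-p_k}{p_j+p_k}.
$$
If $|T|<1$, then $T=\tanh t$ with $t=\frac12\ln(p_j/p_k)$. We have $2a_{jk}=x+y$ and $2\overline{a_{kj}}=x-y$. Exchanging $j$ and $k$ reverses the signs of $u$, $T$ and $t$. Symmetrizing (5) therefore gives
$$
\sum wTu=1,\qquad\sum_{|T|<1}wt\big[T(|x|^2+|y|^2)-2u\big]=0. \tag{6}
$$
Also $\sum w|x|^2=v_1$ and $\sum w|y|^2=v_2$. If $T=\pm1$, then $y=\pm x$ by Lemma 1.

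Define
$$
b_1=\frac{2v_2}{v_1+v_2},\qquad b_2=\frac{2v_1}{v_1+v_2},\qquad g=b_1b_2\in(0,1).
$$
Then $b_1^2+b_2^2=4-2g$ and $b_1^2v_1+b_2^2v_2=4/\operatorname{Tr}\Gamma^{-1}$. Choose $t_0>0$ with $\tanh t_0=\sqrt g$. Put $\theta=(\tanh t_0)/t_0<1$ and $\mu=\theta t$. Using $\theta$ as a multiplier for the second identity in (6), we obtain
$$
\frac4{\operatorname{Tr}\Gamma^{-1}}-2=\sum wQ. \tag{7}
$$
Here $Q=2(1-g)|x|^2$ if $|T|=1$, and otherwise
$$
Q=(b_1^2+\mu T)|x|^2+(b_2^2+\mu T)|y|^2-2(T+\mu)u.
$$

We show that this form is non-negative. By symmetry, assume $t\ge0$. Its diagonal coefficients are positive, and its determinant is
$$
(g-\mu T)^2-(T-\mu)^2=\big(g-\Phi(t)\big)\big(g-\Phi(t)+2(T-\mu)\big),
$$
where $\Phi(t)=T-\mu(1-T)$. Now $\Phi(t_0)=g$, and
$$
\Phi'(t)=(1-T)\big[(1+T)(1+\mu)-\theta\big]>0.
$$
By concavity of $\tanh$, we have $T\ge\mu$ for $t\le t_0$ and $T\le\mu$ for $t\ge t_0$. The two factors of the determinant therefore have the same sign. Thus $Q$ is non-negative, and is positive definite unless $t=\pm t_0$. Equation (7) proves (4).

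Suppose that equality holds, and let $A=\sqrt{b_1}X_1+i\sqrt{b_2}X_2$. At $t=-t_0$ we have $Q=2|A_{jk}|^2$. Hence $A_{jk}=0$ unless $p_j=e^{2t_0}p_k$, so $\rho A=e^{2t_0}A\rho$. The operator $A$ is a multiple of the annihilation operator of a squeezed mode. Its vacuum $\Omega$ is therefore an eigenvector of $\rho$. The adjoint relation gives
$$
\rho(A^*)^k\Omega=e^{-2kt_0}(A^*)^k\rho\,\Omega .
$$
So $\rho$ is a thermal state of that mode, which is Gaussian.

Finally, take $H=\frac{i\kappa\xi}{4}\big((a^*)^2-a^2\big)$ with $|\xi|<1$. This stable linear system has a Gaussian steady state with $\Gamma^{-1}=\operatorname{diag}(1-\xi,1+\xi)$. Phase rotations give all remaining equality cases. $\Box$

**Observation 1.** For $L=\sqrt\kappa\,a$ and any quadrature $X=e^{i\vartheta}a+e^{-i\vartheta}a^*$, Theorem 1 gives
$$
|\langle[X,Y]\rangle|^2\le8\operatorname{Var}(Y).
$$
The supremum of $|\langle[X,Y]\rangle|^2/\operatorname{Var}(Y)$ over $Y$ is the quantum Fisher information for displacements generated by $X$; see [17]. It equals $4$ for a coherent state. Thus the factor of two also limits the displacement sensitivity of a steady state under arbitrary measurements.

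For several modes with loss rates $\kappa_j$, not all zero, the same theorem bounds every quadrature variance of mode $j$ below by $\kappa_j/(2\sum_i\kappa_i)$. Lossless auxiliary modes therefore cannot overcome the 3 dB limit, however they are coupled to the cavity.

## III. Analysis of a Driven Cavity Containing a Saturated Kerr Medium

In the frame rotating with the laser, the cavity is described by
$$
S=I,\qquad L=\sqrt\kappa\,a,\qquad H=h(\hat n)-\Delta\hat n+\varepsilon(a+a^*). \tag{8}
$$
Here $\Delta\in\mathbb R$ is the detuning, $\varepsilon>0$ is the drive amplitude, and $\kappa>0$. The real sequence $h$ describes the medium. After absorbing its constant and linear parts, we take $h(0)=h(1)=0$. By Carleman's criterion for Jacobi matrices [18], $H$ is essentially self-adjoint on the span of the number states, since $\sum k^{-1/2}=\infty$.

The frequency shift caused by $k$ photons is $\omega_k=h(k+1)-h(k)$. It represents the intensity dependent part of the refractive index.

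**Definition 2.** A medium is *monotone* if $\omega_k$ is non-decreasing. Put $\chi=h(2)/2$. The medium is *ideal* if $h(k)=\chi k(k-1)$ for all $k$. Otherwise, its *order* $r\ge3$ is the first index at which this identity fails.

A non-increasing index is covered by symmetry, because complex conjugation followed by $a\mapsto-a$ reverses the signs of $h$ and $\Delta$.

In the notation of [1], $z=a^*$, $f=h(zz^*)$ and $\partial f/\partial z=\omega_{\hat n}a$. The Popov sector condition of [1] thus holds if $0\le\omega_k\le2/\gamma$ for all $k$. A saturated medium, with $\chi>0$ and $\omega_k$ bounded, is never ideal.

The Wigner function of $\rho$ is
$$
W_\rho(\alpha)=\frac2\pi\operatorname{Tr}\big(\rho\,U_\alpha(-1)^{\hat n}U_\alpha^*\big),\qquad U_\alpha=e^{\alpha a^*-\bar\alpha a}.
$$
For each $\alpha$, it is continuous in $\rho$ in trace norm. Steady states of (8) always exist, by Lemma 3 below, and Theorem 2 applies to them.

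**Theorem 3.** *For a monotone medium, the following are equivalent.*

1. *The medium is ideal.*
2. *For all $\Delta\in\mathbb R$ and $\varepsilon,\kappa>0$, the system (8) has a steady state with a non-negative Wigner function.*

*Moreover, if the medium is not ideal, there exist $\Delta$, $\varepsilon>0$ and $\kappa_0>0$ such that, for all $0<\kappa<\kappa_0$, the Wigner function of every steady state takes negative values.*

If the first departure from the Kerr law is downward, the limiting state can be identified. It does not depend on the size of the departure.

**Theorem 4.** *Consider a monotone medium of order $r$ with $h(r)<\chi r(r-1)$. Define*
$$
\rho_r=\frac1{Z_r}\Big(\frac1r|0\rangle\langle0|+\sum_{k=1}^r\frac1k|k\rangle\langle k|\Big),\qquad Z_r=\frac1r+\sum_{k=1}^r\frac1k.
$$
*For every $\tau>0$, there exist $\Delta$, $\varepsilon>0$ and $\kappa_0>0$ such that every steady state with $0<\kappa<\kappa_0$ satisfies $\|\rho-\rho_r\|_1<\tau$. Also,*
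$$
W_{\rho_r}(0)\le-\frac{2}{3\pi Z_r},\qquad W_{\rho_3}(0)=-\frac6{13\pi}.
$$

Five lemmas are needed. From now on, matrix elements refer to the number basis. Write $P_k=\rho_{kk}$, $J_k=kP_k$ and
$$
D_{jk}=\sqrt{(j+1)(k+1)}\,\rho_{j+1,k+1}-\tfrac12(j+k)\rho_{jk}. \tag{9}
$$
Then $\kappa D$ is the matrix of $\mathcal D(\rho)$, and $D_{kk}=J_{k+1}-J_k$. We use the standard fact that the states satisfying $\langle\hat n\rangle\le C$ form a compact set in trace norm.

**Lemma 3.** *The system (8) has a steady state. Every steady state satisfies $P_k\le(2\varepsilon/\kappa)^{2k}/k!$.*

*Proof:* Summing the diagonal entries of (2) over the levels below $k$ gives
$$
\kappa kP_k=i\varepsilon\sqrt k\,(\rho_{k,k-1}-\rho_{k-1,k})\le2\varepsilon\sqrt{kP_kP_{k-1}}.
$$
The bound follows by induction.

Now compress $a$ and $H$ to the levels $0,\dots,K$. The resulting finite dimensional master equation has a stationary density matrix, which obeys the same bound. As $K\to\infty$, a subsequence converges in trace norm to a state obeying this bound. Each entry of (2) involves only finitely many entries of $\rho$, so the limit is a steady state. $\Box$

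Fix a monotone medium of order $r$. We work near the $r$ photon resonance, writing
$$
\Delta=\frac{h(r)}r+\delta,\qquad E_k=h(k)-\frac{k\,h(r)}r,\qquad\eta=h(r)-\chi r(r-1)\ne0.
$$
Thus $H=E_{\hat n}-\delta\hat n+\varepsilon(a+a^*)$.

**Lemma 4.** *The levels $E_k$ have the following properties.*

1. *$E_0=E_r=0$, and $E_k<0$ for $0<k<r$.*
2. *$E_k-E_{k-1}\ge c:=-E_{r-1}>0$ for $k\ge r$.*
3. *Any further coincidences $E_j=E_k$ are exactly the pairs $0<j<k<r$ with $j+k=\sigma$, for one integer $\sigma\ge r+1$. They can occur only if $\eta>0$ and $r\ge4$. In particular, $E_1$ is a simple eigenvalue.*

*Proof:* The sequence $E_k$ is convex and vanishes at $0$ and $r$. If it vanished at a point between them, it would vanish on all of $0,\dots,r$. Since $h(1)=0$, this would force $h=0$ there, contradicting $\eta\neq0$. This proves the first assertion, and convexity gives the second.

For $k<r$, we have $E_k=\chi k(k-r)-k\eta/r$. Hence, for $0<j<k<r$,
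$$
E_j=E_k\iff\chi(j+k-r)=\eta/r.
$$
This requires $\chi>0$ and $j+k=\sigma:=r+\eta/(\chi r)$. Convexity gives $h(r)\ge2h(r-1)-h(r-2)$, that is, $\eta\ge-2\chi$. If $\eta<0$, it follows that $r-1<\sigma<r$, so there are no such pairs. If $\eta>0$, any pair has $\sigma\ge r+1$, and hence $j\ge2$ and $r\ge4$. $\Box$

The bound in Lemma 3 deteriorates as $\kappa\to0$. To obtain a uniform bound, we use the Hamiltonian as a Lyapunov operator, in the spirit of the Popov term in [1].

**Lemma 5.** *There is a constant $C$, depending only on $h$, such that every steady state with $|\delta|\le c/2$, $\varepsilon\le1$ and $\kappa>0$ satisfies $\langle\hat n\rangle\le C$.*

*Proof:* Let $V_K$ be the compression of $H-(E_K-\delta K)I$ to the levels $0,\dots,K$, extended by zero. The only nonzero entries of $[V_K,H]$ connect the levels $K-1$ and $K+1$. They have modulus $\varepsilon^2\sqrt{K(K+1)}$. By (2) and Lemma 3, $\operatorname{Tr}(V_KD)\to0$ as $K\to\infty$.

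Evaluating this trace from (9) by summation by parts gives
$$
\sum_{k\ge1}k(E_k-E_{k-1}-\delta)P_k=-\frac\varepsilon2\langle a+a^*\rangle\le\langle\hat n\rangle^{1/2}.
$$
By Lemma 4, the left side is at least $\frac c2\langle\hat n\rangle-C'$, where $C'$ depends only on $h$. The bound follows. $\Box$

**Definition 3.** A state $\rho$ with $\langle\hat n\rangle<\infty$ is *balanced* if it is diagonal in a real orthonormal eigenbasis $\{\psi_q\}$ of $E_{\hat n}$ that contains $(|0\rangle\pm|r\rangle)/\sqrt2$, and if
$$
\langle a^*\psi_q,\rho\,a^*\psi_q\rangle=\operatorname{Re}\langle\hat n\psi_q,\rho\psi_q\rangle\quad\text{for all }q. \tag{10}
$$
Condition (10) says that $D$ has zero diagonal in this basis.

**Lemma 6.** *Let $\mathcal C$ be a trace norm closed set of states containing no balanced state. Then there exist $\Delta$, $\varepsilon>0$ and $\kappa_0>0$ such that no steady state with $0<\kappa<\kappa_0$ belongs to $\mathcal C$.*

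*Proof:* By Lemma 4, $E_{\hat n}$ is bounded below and has compact resolvent. The operators $\hat n$ and $a+a^*$ are bounded relative to it. Standard perturbation theory [19] therefore applies for $(\delta,\varepsilon)$ near zero. The operator $H$ has the same domain as $E_{\hat n}$ and has compact resolvent. Its ordered eigenvalues $\lambda_1\le\lambda_2\le\cdots$, and the projections belonging to simple eigenvalues, depend continuously on $(\delta,\varepsilon)$.

For $\varepsilon>0$, the three term recursion determines an eigenvector from its vacuum component. Thus all eigenvalues are simple, and the unit eigenvectors $\psi_q$ can be chosen real.

At $\varepsilon=0$ and small $\delta\ne0$, the eigenvalue $\lambda_r$ is simple. Its eigenvector is $|r\rangle$ if $\delta>0$, and $|0\rangle$ if $\delta<0$. Fix a small $\delta_*>0$. For sufficiently small $\varepsilon>0$, the quantity $|\langle0|\psi_r\rangle|^2$ exceeds $1/2$ at $\delta=-\delta_*$ and is below $1/2$ at $\delta=\delta_*$. The intermediate value theorem now gives a sequence $(\delta_i,\varepsilon_i)\to(0,0)$, with $\varepsilon_i>0$, for which
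$$
|\langle0|\psi_r^{(i)}\rangle|^2=\tfrac12. \tag{11}
$$

For each $q$, the vectors $\psi_q^{(i)}$ are bounded in the graph norm of $E_{\hat n}$. After passing to a diagonal subsequence, they converge in norm for every $q$. The eigenvalue equation then gives convergence in the graph norm of $E_{\hat n}$, and hence in that of $\hat n$. The limits are real orthonormal eigenvectors that exhaust the eigenvalues of $E_{\hat n}$ with multiplicity, so they form a basis. By (11), this basis contains $(|0\rangle\pm|r\rangle)/\sqrt2$, up to signs.

Suppose that the lemma is false. Then, for each $i$, there are steady states in $\mathcal C$ with parameters $(\delta_i,\varepsilon_i)$ and arbitrarily small $\kappa$. In the basis $\{\psi_q^{(i)}\}$, the diagonal entries of (2) give (10). The off-diagonal entries give
$$
(\lambda_p-\lambda_q)\langle\psi_p^{(i)},\rho\psi_q^{(i)}\rangle=O(\kappa).
$$
By Lemma 5, these states have a limit point $\rho^{(i)}\in\mathcal C$ as $\kappa\to0$. It is diagonal in $\{\psi_q^{(i)}\}$, satisfies (10) in that basis, and has $\langle\hat n\rangle\le C$.

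The states $\rho^{(i)}$ in turn have a limit point in $\mathcal C$. By the graph norm convergence, this limit is balanced, which is a contradiction. $\Box$

**Lemma 7.** *Every balanced state satisfies $P_k=0$ for $k>r$, and*
$$
P_1>0,\qquad P_0=\frac{P_1}r,\qquad P_k\le\frac{(r-1)^{k-2}}{k!}P_1\quad(k\ge2). \tag{12}
$$
*If $\eta<0$ or $r=3$, the state equals $\rho_r$.*

*Proof:* The entries $\rho_{jk}$ are real, and vanish unless $E_j=E_k$. If $E_k$ is simple, (10) gives $J_{k+1}=J_k$. Thus $J_k$ is constant for $k>r$. Since $\sum J_k<\infty$, this constant is zero. Also $J_2=J_1$, by Lemma 4.

Consider a degenerate pair $\{j,k\}$, possibly $\{0,r\}$. By Lemma 4, $\{j+1,k+1\}$ is not such a pair, so $D_{jk}=-\frac12(j+k)\rho_{jk}$. The corresponding $2\times2$ block of $D$ has zero diagonal in a basis that diagonalizes the block of $\rho$. Its trace, and its trace against that block, therefore vanish:
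$$
D_{jj}+D_{kk}=0,\qquad D_{kk}(P_k-P_j)=(j+k)\rho_{jk}^2\ge0. \tag{13}
$$

For the pair $\{0,r\}$, Definition 3 gives $P_0=P_r$. Then (13) gives $J_1=J_r$ and $\rho_{0r}=0$. Hence $P_0=P_1/r$. If $\eta<0$ or $r=3$, there are no other pairs. In that case $J_1=\dots=J_r$, and $\rho=\rho_r$.

In general, we claim that
$$
J_{k+1}\le(r-1)P_k\qquad(0<k<r). \tag{14}
$$
If $D_{kk}\le0$, this follows from $J_{k+1}\le J_k$. If $D_{kk}>0$, then $k$ has a partner $j=\sigma-k$, and (13) gives $P_j\le P_k$.

The diagonal entries of $D$ sum to zero over any set of levels in $1,\dots,r-1$ that is invariant under $l\mapsto\sigma-l$. Apply this to $k+1,\dots,j-1$ if $k<j$, and to $j,\dots,k$ if $j<k$. In both cases,
$$
J_{k+1}=J_j=jP_j\le(r-1)P_k.
$$
This proves (14).

The last inequality in (12) follows by induction from $P_2=P_1/2$. Finally $P_1>0$, since otherwise every $P_k$ would vanish. $\Box$

*Proof of Theorem 3.* For an ideal medium with $\chi>0$, the exact solution in [4] and [5, Eqs. (15), (21)] is a steady state with all moments finite and
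$$
W_\rho(\alpha)\propto e^{-2|\alpha|^2}\Bigg|\sum_{k\ge0}\frac{(-2\varepsilon\bar\alpha)^k}{k!\prod_{j=0}^{k-1}(\chi j-\Delta-i\kappa/2)}\Bigg|^2.
$$
For $\chi=0$, a coherent state is steady. Thus the first statement implies the second.

Now suppose that the medium has order $r$. For any state and $0\le s<1$, the standard formula [20]
$$
G(s):=\sum_kP_k(-s)^k=\frac2{1-s}\int W_\rho(\alpha)\,e^{-2\frac{1+s}{1-s}|\alpha|^2}\,d^2\alpha
$$
shows that $W_\rho\ge0$ implies $G(s)\ge0$.

Let $\rho$ be balanced. If $r\ge4$, take $s=2/(r-1)$. Discard the terms with odd $k\ge3$ and apply (12). Since $\cosh2-1<3\le r-1$, we obtain
$$
\frac{G(s)}{P_1}\le\frac1r-\frac2{r-1}+\frac{\cosh2-1}{(r-1)^2}<0.
$$
If $r=3$, then $(P_0,P_1,P_2,P_3)=(2,6,3,2)/13$, and
$$
W_\rho(0)=\frac2\pi\sum_k(-1)^kP_k=-\frac6{13\pi}.
$$

Hence the closed set of states with non-negative Wigner function contains no balanced state. Lemma 6 completes the proof. $\Box$

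*Proof of Theorem 4.* By Lemma 7, the closed set $\{\rho:\|\rho-\rho_r\|_1\ge\tau\}$ contains no balanced state. Lemma 6 gives the first assertion.

Next,
$$
W_{\rho_r}(0)=\frac2{\pi Z_r}\Big(\frac1r+\sum_{k=1}^r\frac{(-1)^k}k\Big).
$$
The bracket is at most $-1/2$ for odd $r\ge3$, and at most $1/4-7/12=-1/3$ for even $r\ge4$. The value for $r=3$ was computed above. $\Box$

**Observation 2.** Consider the usual saturation law
$$
\omega_k=\frac{bk}{1+k/n_s},\qquad b,n_s>0.
$$
It is monotone and satisfies $\omega_2<2\omega_1$. Hence Theorem 4 applies with $r=3$ for every finite saturation photon number $n_s$, and the steady state parity can be brought arbitrarily close to $-3/13$. At $n_s=\infty$, the exact steady state has non-negative parity at every operating point. The required values of $\varepsilon$ and $\kappa_0$ depend on $n_s$, and our proof does not estimate them.

The ideal medium escapes the argument because, at the $r$ photon resonance, level $1$ is degenerate with level $r-1$. The relation $J_2=J_1$ is then no longer forced. Saturation removes this degeneracy.

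## IV. Conclusions

The two properties of the ideal Kerr steady state have different origins. The 3 dB limit follows from linear loss and the balance of entropy. It holds for every time-independent Hamiltonian, in every steady state with finite fourth moments. Among monotone media, Wigner positivity at all operating points is specific to the exact Kerr law. Thus the saturation introduced in [1] to obtain a sector bound cannot push the stationary squeezing beyond 3 dB, but any monotone saturation permits Wigner negativity in a cavity with sufficiently small loss.

These results concern the intracavity state and place no limit on output squeezing spectra. We have not determined whether Theorem 3 extends to non-monotone media, or whether negativity can be obtained at every loss rate.
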